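# Narrowing Gaussian-Initialized Networks: Dimension-Free Guarantees by Isometric Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to obtain a small neural network is to train a wide one and then narrow it. Zhou et al. (2020) justified this for mean field layers, which are averages of bounded neurons. Networks used in practice start from full-rank Gaussian matrices and do not have that form. We prove that they can be narrowed nonetheless. With overwhelming probability over the initialization, every network within normalized distance $R$ of it is $\varepsilon$-close to a thin network of the same depth. The required width is polynomial in $R$, $1/\varepsilon$, the depth and the teacher's Lipschitz constant. It does not depend on the teacher's width, the input dimension or the training method. The construction samples neurons, inserts an isometry after each layer, and merges adjacent linear maps. For Bayesian posteriors, the error at width $m$ is $\tilde O(m^{-1/2})$. A variant covers ReLU. It shows that at fixed depth, every network trained by gradient flow for time $T$ in the maximal-update parametrization is $\varepsilon$-close to one of width $\mathrm{poly}(T/\varepsilon)$.

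## 1 Introduction

Wide networks are easier to train and thin networks are cheaper to run, so compact models are often extracted from larger ones. A theory of this practice should say how much of the width is still needed after training.

Zhou et al. (2020) gave one answer with their method WIN ("go wide, then narrow"). A thin student imitates a wide teacher layer by layer through inserted linear maps, which are later merged into its weights. For depth $n$ and student width $m$, they proved an error bound $O(\ell_B n/\sqrt m)$, where $\ell_B$ bounds the Lipschitz constants from the teacher's hidden layers to its output. Each layer in their model is an average of $M$ bounded neurons, so a sample of $m$ neurons reproduces it.

This argument does not apply under the usual initialization, with independent Gaussian weights of variance inversely proportional to the fan-in. A trained matrix is then the sum of a random part and a learned part. After subsampling, the learned part calls for rescaling by $M/m$ and the random part by $\sqrt{M/m}$. The random part cannot be dropped, since it contributes at leading order. It cannot simply be redrawn either, since training has adapted the other layers to it. In fact, the hidden layers of such a teacher may be impossible to reproduce at small width (Proposition 1).

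In this paper, we show that the teacher's output can still be reproduced. Let $R$ be the normalized Frobenius distance of its weights from their initial values.

- For bounded Lipschitz activations, an explicit algorithm narrows every such teacher to width $\mathrm{poly}(\ell_B,n,R,1/\varepsilon)$ (Theorem 1). This includes the rate of Zhou et al. up to logarithms.
- If the law of the weights has bounded Fisher information per neuron relative to a Gaussian, the error is $\tilde O(\ell_Bn/\sqrt m)$ (Theorem 2).
- For any Lipschitz activation, and with no assumption on $\ell_B$, width $(2R)^{O(n)}\mathrm{poly}(1/\varepsilon)$ suffices (Theorem 3). Gradient flow for time $T$ has $R=O(\sqrt T)$.

The main idea is to ask less of imitation. The student's feature vector need only have the right length and be accurate along each fixed direction, on average over inputs. Its total error may stay of order one. Two vectors of equal length are exchanged by a reflection, and a Gaussian matrix is invariant in law under reflections. Training breaks this invariance by an amount that Fisher information measures. That amount adds up over orthogonal directions, so an error spread over many directions has little effect on the next layer.

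Section 2 describes the algorithm and Section 3 states the results. Section 4 discusses earlier work and Section 5 concludes. The Appendix contains all proofs.

## 2 Algorithm

A network of width $M$ with $n$ hidden layers has weights $W=(W_1,\dots,W_{n+1})$. Here $W_1$ is $M\times d$, $W_{n+1}$ is $1\times M$, and the others are $M\times M$. With $h(g)=\phi(g)/\sqrt M$ for a coordinatewise activation $\phi$, it computes
$$
g_1=W_1x,\qquad g_{k+1}=\theta g_k+W_{k+1}h(g_k),\qquad B_W(x)=W_{n+1}h(g_n)/\sqrt M .
$$
The choice $\theta=0$ gives a plain network and $\theta=1$ a residual one. With Gaussian initial entries of order one and learning rate of order $M$, this is the maximal-update parametrization (Yang & Hu, 2021).

For a matrix $A$ with at least as many rows as columns, $\operatorname{pol}(A)$ denotes a fixed measurable choice of a matrix with orthonormal columns such that $A=\operatorname{pol}(A)(A^\top A)^{1/2}$. For a list of indices $I$, we write $v[I]$ for the corresponding entries of $v$.

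**Stage 1: Wide learning.** Train the teacher by any method. Then set $Y=W+\sigma Z$, where $Z$ has independent standard Gaussian entries.

**Stage 2: Narrow learning.** Proceed upward from the input. In each layer keep $m\le M$ random neurons, and map their activations back to $\mathbb R^M$ by an isometry $U_k$ fitted on $m$ inputs.

**Stage 3: Merging.** Multiply out $Y_{k+1}U_k$ and delete the coordinates that are never read. If $\theta=0$, this leaves a plain network of width $m$. If $\theta=1$, keep all sampled coordinates in the residual stream, which leaves a residual network of width $nm$.

> **Algorithm 1: Isometric narrowing**
>
> **Input:** weights $W$, width $m$, noise level $\sigma$, samples from an input distribution $\mathcal D$.
>
> Set $Y=W+\sigma Z$ and $\tilde g_1(x)=Y_1x$. For $k=1,\dots,n$:
>
> 1. Draw a list $I_k$ of $m$ independent uniform indices in $[M]$. Set $H_k=h(\tilde g_k)$ and $\hat h_k=\sqrt{M/m}\,H_k[I_k]$. If $k=n$, stop.
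> 2. Draw fresh inputs $x_1,\dots,x_m$. Let $A$ and $\hat A$ have columns $H_k(x_i)/\sqrt m$ and $\hat h_k(x_i)/\sqrt m$.
> 3. Set $U_k=\operatorname{pol}(A)\operatorname{pol}(\hat A)^\top$, $z_k=U_k\hat h_k$ and $\tilde g_{k+1}=\theta\tilde g_k+Y_{k+1}z_k$.
>
> **Output:** $S(x)=Y_{n+1}[I_n]\,\hat h_n(x)/\sqrt m$, with adjacent linear maps merged.

The three stages follow WIN. The changes are the added noise and the isometry constraint. Narrowing takes polynomial time and uses $(n-1)m$ unlabeled inputs, with no gradient steps.

## 3 Theoretical Analysis

We first show that neither closeness of hidden layers nor norm bounds can explain narrowing in this setting. We then give the guarantees.

### 3.1 Assumptions and Theoretical Results

We write $|\cdot|$ for the Euclidean or Frobenius norm, taken over all layers in the case of $W$. The norms $\|\cdot\|_{L^q}$ refer to $x\sim\mathcal D$, and $\mathbb D[S,B]=\|S-B\|_{L^2}$. The letters $c,C$ denote positive absolute constants, and
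$$\eta=\log^{3/2}(2m)/\sqrt m .$$

**Assumption 1.** $\mathcal D$ is a fixed distribution on the unit ball of $\mathbb R^d$. The initial weights $W^0$ have independent entries, with law $N(0,s_k^2)$ in layer $k$, where $0\le s_k\le s$ and $s>0$.

**Assumption 2.** $\phi$ is 1-Lipschitz and $|\phi|\le1$.

The teachers we consider lie in the ball
$$\mathbb B(R)=\{W:\ |W-W^0|\le R\sqrt M\}.$$
This radius allows hidden features to change at leading order. It also contains the training trajectory. For gradient flow $\dot W=-M\nabla\mathcal L$ on any nonnegative loss,
$$
|W(T)-W^0|^2\le T\int_0^T|\dot W|^2dt\le MT\mathcal L(W^0).\tag{1}
$$

Let $\Psi_k^W$ be the map from $g_k$ to the output. Following Zhou et al., let $\ell_B(W)$ be the least $\ell\ge1$ such that every $\Psi^W_k$ is $\ell/\sqrt M$-Lipschitz. It is at most $\prod_{k\ge2}\max(1,\theta+\|W_k\|_{\rm op}/\sqrt M)$.

**Limits of Feature Matching and of Norm Bounds.**

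**Proposition 1.** *Let $\phi(t)=\min(\max(t,0),1)$ and $\theta=0$.*

*(a) Let $s_1=1$ and let $\mathcal D$ be uniform on the standard basis. With probability at least $1-Ce^{-cM}$, every $W\in\mathbb B(R)$ and every map $z$ into an $m$-dimensional subspace of $\mathbb R^M$ satisfy*
$$\|h(g_1)-z\|_{L^2}\ge c-C(\sqrt m+R)/\sqrt{\min(d,M)}.$$

*(b) For infinitely many $d$, there are a distribution on the unit ball and a teacher with $n=2$, $\ell_B\le4$ and $\max_k\|W_k\|_{\rm op}\le4\sqrt M$ such that every student with two hidden layers and error at most $1/16$ has width at least $cd/\log d$.*

By (a), the mean squared imitation loss can stay of order one until the student's width is comparable to $\min(d,M)$. By (b), a dimension-free theorem must use more about the initialization than its operator norm.

**Narrowing Every Teacher Near a Gaussian Initialization.**

**Theorem 1 (Main Result).** *Suppose Assumptions 1 and 2 hold. Fix $R\ge s$, $\ell\ge1$ and $m\le M$, and let $\sigma=(s^2R\eta)^{1/3}$. With probability at least $1-e^{-M}$ over $W^0$, every $W\in\mathbb B(R)$ with $\ell_B(W)\le\ell$ satisfies*
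$$
\mathbb E\,\mathbb D[S,B_W]\le C\ell\left(\sqrt n\,R\eta+n\,(s^2R\eta)^{1/3}\right),
$$
*where the expectation is over the randomness of Algorithm 1.*

Error $\varepsilon$ is therefore reached at
$$m=\tilde O\big(1+\ell^2nR^2\varepsilon^{-2}+\ell^6n^6s^4R^2\varepsilon^{-6}\big),$$
for all $M$, $d$ and $\mathcal D$. The statement is uniform over the ball, so training may depend on the initialization in any way.

If all $s_k=0$, we may take $s$ arbitrarily small, and only the first term remains. Mean field blocks with bounded neurons have $R=O(\sqrt n)$ once adjacent linear maps are merged. For them the bound is $\tilde O(\ell n/\sqrt m)$, the rate of Zhou et al.

The same rate holds for Gaussian-scale weights when their law is already smooth. Call random weights $Y$ **$(\kappa,\beta)$-regular** if they have a finite second moment and a positive $C^1$ density $p$, and for some $\kappa_k\in(0,\kappa]$,
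$$
b_k:=Y_k+\kappa_k^2\nabla_{Y_k}\log p(Y)\qquad\text{satisfies}\qquad\sum_k\mathbb E|b_k|^2\le M\beta^2 .
$$
Up to the factors $\kappa_k^4$, this sum is the Fisher information of $Y$ relative to a Gaussian.

**Theorem 2.** *Let $\mathcal D$ and $\phi$ be as in Assumptions 1 and 2, and let $W$ be $(\kappa,\beta)$-regular. For every $\ell\ge1$, Algorithm 1 with $\sigma=0$ gives*
$$\mathbb E\big[\mathbb D[S,B_W]\,\mathbf 1\{\ell_B(W)\le\ell\}\big]\le C\ell\,(n\kappa+\sqrt n\beta)\,\eta .$$

For example, draw $W$ from the posterior with density proportional to $\exp(-|W|^2/2-\tau M\mathcal L(W))$. Suppose $\phi$ is $C^1$ and $\mathcal L$ is an average of nonnegative, $C^1$, 1-Lipschitz losses of predictions on inputs in the unit ball. With $\kappa_k=1$ we get $b_k=-\tau M\nabla_{W_k}\mathcal L$. Since $|\nabla_{W_k}B_W(x)|\le\ell_B/\sqrt M$, we may take $\beta^2=\tau^2(n+1)\mathbb E\ell_B^2$.

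**Unbounded Activations and Pointwise Error.** Replacing uniform sampling by importance sampling removes the boundedness assumption, at the cost of a larger exponent.

**Theorem 3.** *Suppose Assumption 1 holds, $\theta=0$, and $\phi$ is 1-Lipschitz with $|\phi(0)|\le1$. Fix $R\ge\max(1,s)$ and $\varepsilon\in(0,1)$. With probability at least $1-(n+1)e^{-M/2}$, every $W\in\mathbb B(R)$ admits a network $S$ with the same depth and activation, of width at most*
$$(2R)^{Cn}\varepsilon^{-20},$$
*such that $\mathbb D[S,B_W]\le\varepsilon$.*

This covers ReLU. By (1), at fixed depth and bounded initial loss, whatever gradient flow learns in time $T$ can be represented at width $\mathrm{poly}(T/\varepsilon)$, however wide the trained network is.

Finally, the average error in Theorem 1 can be upgraded to a pointwise one.

**Corollary 1.** *Let $W^0$ and $\phi$ be as in Theorem 1, with $R\ge\max(1,s)$. Fix $\ell\ge1$, $\varepsilon\in(0,1)$ and a finite subset $\mathcal X$ of the unit ball. With probability at least $1-2e^{-M/2}$, every $W\in\mathbb B(R)$ with $\ell_B(W)\le\ell$ admits a network $S$ of the same depth and width $\mathrm{poly}(\ell,n,R,1/\varepsilon)\log(2|\mathcal X|)$ such that $\max_{x\in\mathcal X}|S(x)-B_W(x)|\le\varepsilon$. The polynomial is absolute.*

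On the normalized Boolean cube, this width is linear in $d$.

## 4 Related Work

Our starting point is WIN (Zhou et al., 2020). We take from it the insertion and merging of linear maps, the constant $\ell_B$, and the replacement of one layer at a time. Its sampling step is Maurey's argument (Pisier, 1981; Barron, 1993), which needs the next matrix to have bounded normalized Frobenius norm. For a Gaussian layer that norm is of order $\sqrt M$.

The closest result is due to Vaintrob & Hänni (2026). They compress mean-field Bayesian networks by sampling neurons, reconstructing an active block of directions, and replacing the remainder with fresh noise. Their width is a polynomial in $d$, $1/\varepsilon$ and a complexity parameter, raised to a power $O(n)$. In our Theorems 1–3, the exponent of $1/\varepsilon$ is independent of depth and $d$ does not appear. Theorems 1 and 3 also apply to arbitrary training at finite width.

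Isometric alignment of successive layers appears in the rainbow networks of Guth et al. (2024). They model the neurons of a layer as independent samples after alignment, and they bound the mean squared feature error under power-law decay of the feature spectrum. Spectral pruning (Suzuki et al., 2020) also relies on spectral decay. We assume neither independence of trained neurons nor decay, and our feature error need not be small.

Wang et al. (2026) compress a fixed analytic teacher to width $O(\log^{d}(1/\varepsilon))$. This is better than our bounds in very low dimension, but it is exponential in $d$. Daniely & Granot (2019) give short descriptions of networks near reference weights, but evaluating these descriptions still requires the wide reference matrices. Limit theorems for maximal-update training (Yang & Hu, 2021; Altrock & Dereich, 2026) compare finite and infinite width over a fixed training horizon. We approximate only the final function, and obtain polynomial dependence on the horizon.

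Several tools are borrowed. Perturbing weights by Gaussian noise is standard in PAC-Bayes analysis (Neyshabur et al., 2018). Lemma 5 is a heat-flow estimate of the kind studied by Otto & Villani (2001), and Lemma 6 is the conditioning argument of Marton (1996). Proposition 1(b) is in the spirit of Vardi et al. (2022). Corollary 1 uses the minimax view of boosting (Freund & Schapire, 1996).

## 5 Conclusion

We showed that a network trained from a Gaussian initialization can be narrowed to a width set by how far its weights have moved, independently of its original width and input dimension. The student matches the lengths and the individual directions of the teacher's features, even when it cannot match the features themselves.

We do not know whether the rate $m^{-1/2}$ of Theorem 2 holds on the whole ball, and we do not claim that the exponents in Theorems 1 and 3 are optimal. As in WIN, $\ell_B$ can be exponential in depth in the worst case. Convolution and attention are not covered, and we have not tested the algorithm experimentally.

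## References

- Altrock, F. and Dereich, S. Maximal-update limits of neural networks: Operator representations, sample path regularity and uniform coupling bounds. arXiv:2612.28452, 2026.
- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- Daniely, A. and Granot, E. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.
- Freund, Y. and Schapire, R. Game theory, on-line prediction and boosting. *COLT*, 1996.
- Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- Guth, F., Ménard, B., Rochette, G. and Mallat, S. A rainbow in deep network black boxes. *JMLR*, 2024.
- Marton, K. Bounding $\bar d$-distance by informational divergence. *Ann. Probab.*, 1996.
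- Neyshabur, B., Bhojanapalli, S. and Srebro, N. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.
- Otto, F. and Villani, C. Comment on "Hypercontractivity of Hamilton–Jacobi equations". *J. Math. Pures Appl.*, 2001.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Rudelson, M. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.
- Suzuki, T. et al. Spectral pruning: Compressing deep neural networks via spectral analysis and its generalization error. *IJCAI*, 2020.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- Tropp, J. The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*, 2016.
- Vaintrob, D. and Hänni, K. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735, 2026.
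- Vardi, G., Shamir, O. and Srebro, N. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.
- Wang, H.-Y., Wang, M. and Ziyin, L. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
- Yang, G. and Hu, E. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.
- Zhou, D., Ye, M., Chen, C., Meng, T., Tan, M., Song, X., Le, Q., Liu, Q. and Schuurmans, D. Go wide, then narrow: Efficient training of deep thin networks. *ICML*, 2020.

## Appendix A. Proof of Proposition 1

**(a)** Write $\phi(W_1^0)=\mu\mathbf 1\mathbf 1^\top+N$, where $N$ has i.i.d. bounded centered entries of positive variance. With probability at least $1-Ce^{-cM}$, we have $|N|\ge c\sqrt{Md}$ and $\|N\|_{\rm op}\le C(\sqrt M+\sqrt d)$.

The Frobenius distance from $\phi(W_1^0)$ to any matrix of rank at most $m$ is at least $|N|-\sqrt{m+1}\,\|N\|_{\rm op}$. Moreover $|\phi(W_1)-\phi(W_1^0)|\le R\sqrt M$. Dividing by $\sqrt{Md}$ proves the claim.

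**(b)** Let $p=2^q-1$, $d=2p$ and $M=(p+1)^2$. Index the neurons by $\mathbb F_2^q\times\mathbb F_2^q$. For $a,b\in[p]$, let $r_a,r'_b\in\{\pm1\}^M$ be the nontrivial characters of the two factors, and let $v_{ab}$ be their entrywise product. The vectors $\mathbf 1,r_a,r_b',v_{ab}$ are mutually orthogonal.

Let $\mathcal D$ be uniform on the points $x_{ab}=(e_a+e_{p+b})/\sqrt2$. For $y\in\{0,1\}^{p\times p}$, let $W_1$ have columns $r_a/\sqrt2$ and $r'_b/\sqrt2$, and set
$$W_2=\frac4{\sqrt M}\sum_{a,b}y_{ab}v_{ab}v_{ab}^\top,\qquad W_3=\mathbf 1^\top .$$
The stated norm bounds hold. At $x_{ab}$ we have $\phi(g_1)=(\mathbf 1+r_a+r_b'+v_{ab})/4$. Hence $g_2=y_{ab}v_{ab}$, and the output is $y_{ab}/2$.

A student with error at most $1/16$, thresholded at $1/4$, recovers all but $p^2/16$ entries of $y$. If width $m$ suffices for every $y$, then a volume bound for Hamming balls shows that the thresholded students realize at least $2^{p^2/2}$ patterns. By Sauer's lemma, their VC dimension is at least $cp^2$.

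Networks of fixed depth with a fixed piecewise linear activation and $P$ parameters have VC dimension $O(P\log P)$ (Bartlett et al., 2019). Here $P=O(md+m^2)$, so $m\ge cd/\log d$. ∎

## Appendix B. Proofs of Theorems 1 and 2

Write $\|\xi\|_{\rm rms}=(\mathbb E|\xi|^2)^{1/2}$. We use two known inequalities.

**(T)** (Talagrand, 1996; Gross, 1975.) A random vector $\xi$ with finite second moment can be coupled with $\xi'\sim N(0,\kappa^2I)$ so that $\mathbb E|\xi-\xi'|^2\le2\kappa^2\,\mathrm{KL}(\xi\,\|\,\xi')$. If $\xi$ has a positive $C^1$ density $q$, the right side is at most $\mathbb E|\xi+\kappa^2\nabla\log q(\xi)|^2$.

**(K)** (Rudelson, 1999; Tropp, 2016.) For vectors $y_1,\dots,y_m$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\Big\|\sum_i\epsilon_iy_iy_i^\top\Big\|_{\rm op}^2\le C\log(2m)\max_i|y_i|^2\,\Big\|\sum_iy_iy_i^\top\Big\|_{\rm op}.$$
This is the matrix Khintchine inequality applied in the span of the $y_i$.

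For maps $H,z$ from inputs to $\mathbb R^M$, define
$$
\|H\|_w=\sup_{|u|=1}\|u^\top H\|_{L^2},\qquad
\delta(H,z)=\|H-z\|_w+\big\||H|-|z|\big\|_{L^2}+\frac{\|H\|_{L^2}}{\sqrt M}.
$$

### B.1 The isometries make $\delta$ small

**Lemma 1.** *Let $f_1,\dots,f_m$ be i.i.d. vectors with $|f_i|\le1$. Set $\Sigma=\mathbb Ef_1f_1^\top$ and $\hat\Sigma=\frac1m\sum_if_if_i^\top$. Then $\mathbb E\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm op}^2\le C\eta^2$.*

*Proof.* Let $\lambda_0=\log(2m)/m\le1$ and
$$\rho_\lambda=\|(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\|_{\rm op}.$$
Symmetrization and (K), applied to $y_i=(\Sigma+\lambda)^{-1/2}f_i$, give $\mathbb E\rho_\lambda^2\le C(\lambda_0/\lambda)(1+\mathbb E\rho_\lambda)$. Hence $\|\rho_\lambda\|_{\rm rms}\le C\sqrt{\lambda_0/\lambda}$ for $\lambda\ge\lambda_0$. Also $\rho_\lambda\le2\rho_1/\lambda$, because $\|\Sigma\|_{\rm op}\le1$.

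Next,
$$\|(\Sigma+\lambda)^{-1}-(\hat\Sigma+\lambda)^{-1}\|_{\rm op}\le\min(1,2\rho_\lambda)/\lambda .$$
Indeed, both inverses lie between $0$ and $I/\lambda$, and a Neumann series gives the second bound when $\rho_\lambda\le1/2$. The formula $\Sigma^{1/2}=\pi^{-1}\int_0^\infty\lambda^{-1/2}(I-\lambda(\Sigma+\lambda)^{-1})\,d\lambda$ now yields
$$\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm op}\le\int_0^\infty\lambda^{-1/2}\min(1,2\rho_\lambda)\,d\lambda .$$
Split the integral at $\lambda_0$ and $1$. The three parts have root mean square at most $2\sqrt{\lambda_0}$, $C\sqrt{\lambda_0}\log(1/\lambda_0)$ and $C\sqrt{\lambda_0}$. ∎

**Lemma 2.** *Under Assumption 2, Algorithm 1 satisfies $\|\delta(H_k,z_k)\|_{\rm rms}\le C\eta$ for each $k<n$.*

*Proof.* Condition on $Y$ and on the earlier samples, and drop the index $k$. The last term of $\delta$ is at most $m^{-1/2}$.

For fixed $x$, the number $X=|z(x)|^2=|\hat h(x)|^2$ is an average of $m$ independent variables in $[0,1]$ with mean $\mu=|H(x)|^2$. Therefore $\mathbb E(\sqrt X-\sqrt\mu)^2\le\operatorname{Var}(X)/\mu\le1/m$, the case $\mu=0$ being trivial. This bounds the middle term.

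For the first term, the definition of $U$ gives
$$\|A-U\hat A\|_{\rm op}=\|(A^\top A)^{1/2}-(\hat A^\top\hat A)^{1/2}\|_{\rm op}.$$
Given the inputs, apply Lemma 1 to the sampled rows of $\sqrt MA$, which have norm at most one. The displayed quantity thus has root mean square at most $C\eta$.

Let $\Gamma$ and $\hat\Gamma$ be the second moment matrices of $(H,\hat h)\in\mathbb R^{M+m}$ under $\mathcal D$ and on the $m$ inputs, respectively. Then
$$\|H-z\|_w=\|[I,-U]\,\Gamma^{1/2}\|_{\rm op}\le\|A-U\hat A\|_{\rm op}+\sqrt2\,\|\Gamma^{1/2}-\hat\Gamma^{1/2}\|_{\rm op}.$$
Given $I_k$, Lemma 1 applied to $(H,\hat h)/\sqrt2$ bounds the last term. ∎

### B.2 A regular layer is insensitive when $\delta$ is small

**Lemma 3 (Reflection).** *Let $Y$ be a random $M\times M$ matrix with finite second moment and positive $C^1$ density $q$. For $\kappa>0$, set $b=Y+\kappa^2\nabla\log q(Y)$ and $\beta^2=\mathbb E|b|^2/M$. Let $H,z$ be deterministic maps, and let $\Phi_x:\mathbb R^M\to\mathbb R$ be deterministic and $\ell/\sqrt M$-Lipschitz for each $x$. Then*
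$$\Big(\mathbb E\,\big\|\Phi_x(YH(x))-\Phi_x(Yz(x))\big\|_{L^2}^2\Big)^{1/2}\le2\ell(\kappa+\beta)\,\delta(H,z).$$

*Proof.* Fix $x$ and let $t=\big||H|-|z|\big|$. Let $z'$ be $z$ rescaled to length $|H|$, with $z'=H$ if $z=0$. Then $|z'-z|=t$. By (T), $Y$ is within root mean square distance $\beta\sqrt M$ of a matrix with independent $N(0,\kappa^2)$ entries. Hence
$$\|\Phi_x(Yz')-\Phi_x(Yz)\|_{\rm rms}\le\ell(\kappa+\beta)t.\tag{2}$$

Set $e=H-z'$ and $a=(H+z')/2$. These are orthogonal because $|H|=|z'|$. We may assume $e\ne0$, and we let $u=e/|e|$.

Condition on $Y(I-uu^\top)$, which determines $Ya$. The conditional density $\tilde q$ of $\xi=Yu$ satisfies $\xi+\kappa^2\nabla\log\tilde q(\xi)=bu$. Moreover,
$$\Phi_x(YH)-\Phi_x(Yz')=\psi(\xi):=\Phi_x\big(Ya+\tfrac{|e|}2\xi\big)-\Phi_x\big(Ya-\tfrac{|e|}2\xi\big).$$
The function $\psi$ is odd and $\ell|e|/\sqrt M$-Lipschitz. Under $N(0,\kappa^2I)$ it has mean zero, so the Gaussian Poincaré inequality bounds its root mean square by $\kappa\ell|e|/\sqrt M$. Apply (T) to $\xi$ and remove the conditioning:
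$$\|\Phi_x(YH)-\Phi_x(Yz')\|_{\rm rms}\le\frac{\ell}{\sqrt M}\big(\kappa|e|+\|be\|_{\rm rms}\big).\tag{3}$$

Now $|e|\le2|H|$ and $\|be\|_{\rm rms}\le\|b(H-z)\|_{\rm rms}+t\beta\sqrt M$. Summing over the rows of $b$ gives
$$\mathbb E_x\mathbb E\,|b(H-z)|^2\le M\beta^2\|H-z\|_w^2.$$
Add (2) and (3), and take the $L^2$ norm in $x$. ∎

### B.3 Combining the layers

The teacher's upper layers are Lipschitz, but they are not functions of $Y$. Their noisy versions are functions of $Y$, but may have larger Lipschitz constants. We handle this with Lipschitz envelopes.

**Lemma 4.** *Suppose Assumption 2 holds. Let $(W,Y)$ have any joint law with $Y$ $(\kappa,\beta)$-regular, and build $S$ from $Y$ as in Algorithm 1 using independent samples. Set*
$$r(x)=M^{-1/2}\Big(|(Y_1-W_1)x|+\sum_{k\ge2}\|Y_k-W_k\|_{\rm op}\Big).$$
*Then, for every $\ell\ge1$,*
$$\mathbb E\big[\mathbb D[S,B_W]\mathbf 1\{\ell_B(W)\le\ell\}\big]\le C\ell(n\kappa+\sqrt n\beta)\eta+2\ell\,\mathbb E\|r\|_{L^2}.$$

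*Proof.* For bounded $F$, let $F^\flat(g)=\inf_{g'}\{F(g')+\ell|g-g'|/\sqrt M\}$. This is the largest $\ell/\sqrt M$-Lipschitz function below $F$. Define
$$P_n=\big(g\mapsto Y_{n+1}h(g)/\sqrt M\big)^\flat,\qquad P_k=\big(g\mapsto P_{k+1}(\theta g+Y_{k+1}h(g))\big)^\flat .$$
The function $P_k$ depends only on $Y_{k+1},\dots,Y_{n+1}$.

*Comparison with the teacher.* Suppose $\ell_B(W)\le\ell$. Downward induction gives
$$P_k\ge\Psi_k^W-\frac{\ell}{\sqrt M}\sum_{i>k}\|Y_i-W_i\|_{\rm op}.$$
Indeed, the right side is $\ell/\sqrt M$-Lipschitz. By $|h|\le1$ and the induction hypothesis, it lies below the function whose envelope defines $P_k$. Consequently,
$$P_1(Y_1x)\ge B_W(x)-\ell r(x).\tag{4}$$

*Comparison with the student.* Set $\mathcal E_n=|Y_{n+1}H_n/\sqrt M-S|$, and for $k<n$ set
$$\mathcal E_k=\big|P_{k+1}(\theta\tilde g_k+Y_{k+1}H_k)-P_{k+1}(\theta\tilde g_k+Y_{k+1}z_k)\big|.$$
Since $F^\flat\le F$, we have $P_k(\tilde g_k)\le P_{k+1}(\tilde g_{k+1})+\mathcal E_k$ and $P_n(\tilde g_n)\le S+\mathcal E_n$. Together with (4), this gives
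$$B_W-S\le\ell r+\sum_{k=1}^n\mathcal E_k\qquad\text{whenever }\ell_B(W)\le\ell.\tag{5}$$

*The error terms.* Let $\beta_k^2=\mathbb E|b_k|^2/M$. For $k<n$, let $\mathcal F_k$ be generated by $(Y_i)_{i\ne k+1}$ and the samples drawn in steps $1,\dots,k$. It determines $P_{k+1}$, $\tilde g_k$, $H_k$ and $z_k$. The conditional density of $Y_{k+1}$ has logarithmic gradient $\nabla_{Y_{k+1}}\log p$. Lemma 3 therefore gives
$$\mathbb E\big[\|\mathcal E_k\|_{L^2}\,\big|\,\mathcal F_k\big]\le2\ell(\kappa+\tilde\beta_{k+1})\,\delta(H_k,z_k),\qquad\tilde\beta_{k+1}^2=\mathbb E\big[|b_{k+1}|^2\,\big|\,\mathcal F_k\big]/M.\tag{6}$$
By Cauchy–Schwarz and Lemma 2, $\mathbb E\|\mathcal E_k\|_{L^2}\le C\ell(\kappa+\beta_{k+1})\eta$.

Given everything except $I_n$, the output $S(x)$ is an average of $m$ independent terms. Each has mean $Y_{n+1}H_n(x)/\sqrt M$ and second moment at most $|Y_{n+1}|^2/M$. Applying (T) conditionally on the other layers gives $\|Y_{n+1}\|_{\rm rms}\le\sqrt M(\kappa+\beta_{n+1})$. Thus $\mathbb E\|\mathcal E_n\|_{L^2}\le(\kappa+\beta_{n+1})/\sqrt m$.

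Since $\sum_{k\ge2}\beta_k\le\sqrt n\beta$, inequality (5) bounds the positive part of $B_W-S$. Negating $W_{n+1}$ and $Y_{n+1}$ preserves the hypotheses and gives the same bound for the negative part. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $Y=W$. ∎

### B.4 From regular laws to the whole ball

**Lemma 5.** *Let $W'$ have the law of $W^0$, and suppose $\mathbb E|W-W'|^2\le MR_0^2$. If $\sigma>0$ and $Z$ is an independent standard Gaussian, then $W+\sigma Z$ is $(\kappa,\beta)$-regular with $\kappa^2=s^2+\sigma^2$ and $\beta=2(1+s^2/\sigma^2)R_0$.*

*Proof.* View the weights as one vector, and let $V$ be the diagonal covariance matrix of $W'$. Let $X_t=W+Z_t$, where $Z_t$ is an independent Brownian motion. For $t>0$, the density $p_t$ of $X_t$ is smooth and positive. Set
$$\zeta_t=\nabla\log p_t(X_t),\qquad b(t)=X_t+(V+t)\zeta_t.$$
For $t<t'$, the standard identities for Gaussian convolution are
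$$\mathbb E[\zeta_t\mid X_{t'}]=\zeta_{t'},\qquad\mathbb E[X_t\mid X_{t'}]=X_{t'}+(t'-t)\zeta_{t'}.$$
Hence $\mathbb E[b(t)\mid X_{t'}]=b(t')$, and $\mathbb E|b(t)|^2$ is nonincreasing.

Let $K(t)=\mathrm{KL}(X_t\,\|\,N(0,V+t))$. Conditioning on $(W,W')$ and using joint convexity gives $K(t)\le MR_0^2/(2t)$. De Bruijn's identity gives
$$K'(t)=-\tfrac12\,\mathbb E|(V+t)^{-1}b(t)|^2.$$
Integrate over $[\sigma^2/2,\sigma^2]$ and use $K\ge0$:
$$\frac{\sigma^2}{4(s^2+\sigma^2)^2}\,\mathbb E|b(\sigma^2)|^2\le K(\sigma^2/2)\le\frac{MR_0^2}{\sigma^2}.$$
This is the claim, with $\kappa_k^2=s_k^2+\sigma^2$. ∎

**Lemma 6.** *Let $R\ge s$ and let $\mathcal B$ be any fixed set of weights. At least one of the following holds.*

1. *With probability at least $1-e^{-M}$, the ball $\mathbb B(R)$ is disjoint from $\mathcal B$.*
2. *There are a random $W\in\mathcal B$ with countably many values and a copy $W'$ of $W^0$ such that $\mathbb E|W-W'|^2\le16MR^2$.*

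*Proof.* Write $W^0=V^{1/2}G$ with $G$ standard Gaussian. If the first alternative fails, the open set $O=\{G:\operatorname{dist}(V^{1/2}G,\mathcal B)<2R\sqrt M\}$ has probability greater than $e^{-M}$.

Draw $G$ conditioned on $O$. Its relative entropy is less than $M$, so (T) couples it with a standard Gaussian $G'$ such that $\mathbb E|G-G'|^2\le2M$. Let $W$ be the first point, in a fixed dense sequence of $\mathcal B$, within distance $2R\sqrt M$ of $V^{1/2}G$. With $W'=V^{1/2}G'$,
$$\|W-W'\|_{\rm rms}\le(2R+\sqrt2s)\sqrt M\le4R\sqrt M.\qquad∎$$

**Proof of Theorem 1.** Let $\mathcal B$ be the set of weights with $\ell_B\le\ell$ for which the expected error of Algorithm 1 exceeds $C_*\ell(\sqrt nR\eta+n\sigma)$. This set does not depend on $W^0$.

Suppose the second alternative of Lemma 6 holds. By Lemma 5, $Y=W+\sigma Z$ is regular with $\kappa\le s+\sigma$ and $\beta=8R(1+s^2/\sigma^2)$. We have $\mathbb E\|Z_k\|_{\rm op}\le2\sqrt M$ for $k\ge2$ and $\mathbb E|Z_1x|^2\le M$, so $\mathbb E\|r\|_{L^2}\le(2n+1)\sigma$. Lemma 4 gives
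$$\mathbb E\,\mathbb D[S,B_W]\le C\ell\Big(n(s+\sigma)\eta+\sqrt nR\eta+\sqrt n\,\frac{s^2R\eta}{\sigma^2}+n\sigma\Big)\le C\ell(\sqrt nR\eta+n\sigma).$$
The last step uses $s^2R\eta=\sigma^3$, $\eta\le C$ and $s\eta^{1/3}\le\sigma$. For a large enough absolute constant $C_*$, this contradicts $W\in\mathcal B$. So the first alternative holds. ∎

## Appendix C. Proof of Theorem 3

Except with probability $ne^{-M/2}$, we have $\|W^0_k\|_{\rm op}\le3s\sqrt M$ for all $k\ge2$. Every $W\in\mathbb B(R)$ then satisfies $\|W_k\|_{\rm op}\le4R\sqrt M$ for $k\ge2$.

Let $\mathcal B$ be the set of weights that satisfy these bounds and admit no approximation of width $m$ with error at most $\varepsilon$. We choose $m$ and $\sigma\le1$ at the end. We may assume $m\le M$, since otherwise the teacher is already narrow enough.

It suffices to exclude the second alternative of Lemma 6, so suppose it holds. By Lemma 5, $Y=W+\sigma Z$ is regular with $\kappa=2R$ and $\beta=16R^3/\sigma^2$. We construct a student that has error at most $\varepsilon$ with positive probability.

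**The modified step.** At layer $k$, write $H=H_k$ and set
$$\Lambda_k=\sum_{j=1}^M\|H[j]\|_{L^4}^2,\qquad \pi_j=\|H[j]\|_{L^4}^2/\Lambda_k .$$
(If $\Lambda_k=0$, the layer vanishes almost everywhere and we use zero features.) Sample $j_1,\dots,j_m$ from $\pi$. Let $\Pi$ have rows $e_{j_i}^\top/\sqrt{m\pi_{j_i}}$, and put $\hat h_k=\Pi H$.

With $\Sigma=\mathbb E_xHH^\top$, take $U_k=\operatorname{pol}(\Sigma^{1/2}\Pi^\top)$ and $z_k=U_k\hat h_k$. At the last layer, output $S=Y_{n+1}\Pi^\top\hat h_n/\sqrt M$. The sampling weights merge into the next matrix, so $S$ has width $m$.

**Sampling errors.** We have $U_k\Pi\Sigma^{1/2}=\hat\Sigma^{1/2}$, where $\hat\Sigma=\Sigma^{1/2}\Pi^\top\Pi\Sigma^{1/2}$. Hence
$$\|H-z_k\|_w=\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|_{\rm op}.$$
The sampled vectors $\Sigma^{1/2}e_j/\sqrt{\pi_j}$ have squared norm at most $\Lambda_k$, so Lemma 1 applies after rescaling.

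For $t_k=\big||H|-|z_k|\big|$, averaging over the sampled indices gives
$$\mathbb E\|t_k\|_{L^4}^4\le\mathbb E\,\mathbb E_x\big(|\hat h_k|^2-|H|^2\big)^2\le\frac1m\sum_j\frac{\|H[j]\|_{L^4}^4}{\pi_j}=\frac{\Lambda_k^2}m .$$
Since $\eta\le Cm^{-1/4}$ and $\|H\|_{L^2}^2\le\Lambda_k$, we obtain, conditionally on $Y$ and the earlier samples,
$$\mathbb E\big[\delta(H_k,z_k)+\|t_k\|_{L^4}\big]\le C\sqrt{\Lambda_k}\,m^{-1/4}.\tag{7}$$
Similarly, the last-layer error $\mathcal E_n=|Y_{n+1}H_n/\sqrt M-S|$ satisfies
$$\mathbb E\|\mathcal E_n\|_{L^2}^2\le\frac{|Y_{n+1}|^2\Lambda_n}{Mm}.\tag{8}$$

**The size of $\Lambda_k$.** Let $z_0=x$ and $a_k=1+\|z_k\|_{L^4}$. For a matrix $X$ with rows $X_j$, define the seminorm
$$\nu(X)=\Big(\frac1M\sum_j\|X_jz_{k-1}\|_{L^4}^2\Big)^{1/2}\le\frac{a_{k-1}|X|}{\sqrt M}.$$
Since $|\phi(t)|\le1+|t|$, we have $\sqrt{\Lambda_k}\le1+\nu(Y_k)$. A standard Gaussian matrix $G$ satisfies $\mathbb E\nu(G)^2\le\sqrt3\,a_{k-1}^2$. Apply (T) to $Y_k$, conditionally on the other layers and the earlier samples. This gives
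$$\big\|\sqrt{\Lambda_k}/a_{k-1}\big\|_{\rm rms}\le1+2\kappa+\beta\le2\beta.\tag{9}$$

**A good event.** Let $\ell=(5R)^n$. Set $P_k=\Psi_k^Y$ if $\|Y_i\|_{\rm op}\le5R\sqrt M$ for all $i>k$, and $P_k=0$ otherwise. This function is $\ell/\sqrt M$-Lipschitz and depends only on later layers. So (6) holds with $\mathcal E_k$ defined as before.

By (6)–(9), Gaussian moment bounds and $\|W_1-W_1'\|_{\rm rms}\le4R\sqrt M$, each of the following $O(n)$ ratios has expectation at most $C$, where $0/0=0$:
$$
\frac{\|\mathcal E_k\|_{L^2}}{\ell\beta\,\delta(H_k,z_k)}\ (k<n),\qquad
\frac{\delta(H_k,z_k)+\|t_k\|_{L^4}}{\sqrt{\Lambda_k}\,m^{-1/4}},\qquad
\frac{\sqrt{Mm}\,\|\mathcal E_n\|_{L^2}}{|Y_{n+1}|\sqrt{\Lambda_n}},\qquad
\frac{\sqrt{\Lambda_k}}{\beta a_{k-1}},
$$
$$
\frac{\|Z_k\|_{\rm op}}{\sqrt M}\ (k\ge2),\qquad\frac{\|Z_1x\|_{L^4}}{\sqrt M},\qquad\frac{\|W_1x\|_{L^4}}{R\sqrt M}.
$$
With positive probability they are all at most $Cn$. We work on that event.

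Suppose $Cn\sigma\le1$ and $Cn^2\beta m^{-1/4}\le1$. Then $\|Y_k\|_{\rm op}\le5R\sqrt M$ for $k\ge2$, so $P_k=\Psi_k^Y$ for all $k$. Moreover $a_1\le CnR$, and for $k\ge2$,
$$a_k\le1+\|H_k\|_{L^4}+\|t_k\|_{L^4}\le2+5Ra_{k-1}+a_{k-1}\le8Ra_{k-1}.$$
Thus every $a_k$ is at most $(2R)^{Cn}$. Telescoping gives
$$\mathbb D[S,B_Y]\le\sum_k\|\mathcal E_k\|_{L^2}\le(2R)^{Cn}\beta^2m^{-1/4}.$$
The operator norm bounds also keep the $L^2$ norms of the features of $B_Y$ below $(2R)^{Cn}$. Replacing $W_k$ by $Y_k$ one layer at a time, from the first, then gives $\mathbb D[B_Y,B_W]\le(2R)^{Cn}\sigma$.

Hence, for some $K=(2R)^{Cn}$,
$$\mathbb D[S,B_W]\le K\big(\sigma+\sigma^{-4}m^{-1/4}\big),$$
provided that $\sigma\le1/K$ and $\sigma^{-2}m^{-1/4}\le1/K$. Choose $\sigma=\varepsilon/(2K)$ and $m=\lceil\sigma^{-20}\rceil$. Both conditions hold and the error is at most $\varepsilon$, which contradicts $W\in\mathcal B$. ∎

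## Appendix D. Proof of Corollary 1

Choose $m=\mathrm{poly}(\ell,n,R,1/\varepsilon)$ so that the bound in Theorem 1 is at most $\varepsilon$, and let $N=(nm)^2$. If $M\le2N\log(2|\mathcal X|)$, the teacher itself is narrow enough.

Otherwise, take a union bound over the at most $|\mathcal X|^N$ empirical distributions of $N$ points of $\mathcal X$. Except with probability $e^{-M/2}$, the conclusion of Theorem 1 holds for all of them. Except with probability $e^{-M}$, we also have $|W_{n+1}|\le4R\sqrt M$ throughout $\mathbb B(R)$. Work on both events and fix an admissible $W$.

Let $\mathcal D$ be any distribution on $\mathcal X$, and let $\hat{\mathcal D}$ be the empirical distribution of $N$ independent draws from it. Running Algorithm 1 on $\hat{\mathcal D}$ and testing on one further point uses at most $nm$ uniform indices in $[N]$. With probability at least $1/2$ these are distinct, and the corresponding points are then i.i.d. from $\mathcal D$. So the algorithm run on $\mathcal D$ satisfies
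$$\mathbb E\,\mathbb E_{x\sim\mathcal D}|S(x)-B_W(x)|\le2\varepsilon .$$

The student is bounded by $\alpha=\frac1m\sum_{j\in I_n}|Y_{n+1}[j]|$, and $\mathbb E\alpha^2\le CR^2$. Replace it by zero whenever $\alpha>\alpha_0:=CR^2/\varepsilon$. This increases the expected error by at most $\varepsilon$.

For every $\mathcal D$, there is therefore a random student bounded by $\alpha_0$ with expected error at most $3\varepsilon$. By the minimax theorem on the finite set $\mathcal X$, there is a single distribution over such students with $\mathbb E|S(x)-B_W(x)|\le4\varepsilon$ for all $x\in\mathcal X$.

By Hoeffding's inequality, some average of $\lceil C\alpha_0^2\varepsilon^{-2}\log(2|\mathcal X|)\rceil$ of these students has error at most $5\varepsilon$ on all of $\mathcal X$. Placing them side by side gives one network of the same depth and the stated width. Rescaling $\varepsilon$ completes the proof. ∎
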